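# Case-based learning of pattern languages with two cases

Claude

*Autonomous unpublished manuscript*

## Abstract

Jantke and Lange proved that the non-erasing pattern languages over a finite alphabet with at least two letters are case-based learnable from positive and negative data under the competing semantics. We give a short, self-contained proof of this theorem. The similarity measure is fixed in advance, is defined by a parity, and takes three values. The learner keeps the first positive example and one further example, and a bound of two cases is optimal. As a by-product, we obtain a single short proof of their two theorems on learning proper pattern languages from positive data.

## 1. Motivation

A case-based learner expresses its hypothesis by the examples it keeps. In the model of Jantke and Lange [6], it may keep an example only at the moment of its arrival, and it may never discard one. For pattern languages this creates a specific difficulty. The first positive example has to be kept, because it may be the only word of the target language. If the target turns out to be infinite, that example is still in the case base and may cause other words to be accepted wrongly.

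The main theorem of [6] (Theorem 11 there) says that the difficulty can be overcome under the competing semantics. Its proof arranges all words in a two-dimensional enumeration, groups them in blocks of three, and ranks the blocks by infinitely many similarity values. For an infinite target, two cases of equal rank override the first case, and a fourth case of still higher rank describes the target. Singleton targets have their own instructions and their own verification.

The proof below does not override the first case. It chooses a second case which, on words outside the case base, *ties with the first exactly on the non-members of the target*. Ties are rejected by the competing semantics, so these two cases already describe the target. Ranks, blocks and counters are no longer needed. The whole proof consists of Lemmas 1 and 2 and Theorems 1 and 2.

## 2. Introduction

We begin with the earlier work and with the notions from language learning that are needed.

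### 2.1. Case-based learning

Case-based learning was formalized within inductive inference by Jantke [5] and carried over to pattern languages in [6]. The latter paper is the closest to ours, and we take three ideas from it:

- words serve as codes for patterns;
- ties between cases suppress unwanted words;
- the learner keeps the first positive example and then waits until the target has been finitely identified.

Our contribution is to code finite sets of patterns and to evaluate them by parity, so that one case can be made to tie with an arbitrary earlier case on the required set.

Later papers treat indexed families of recursive languages. Globig and Lange [3] show that every such family is case-based representable, bound the size of case bases, and compare case selection strategies (see also [2]). Representability does not imply learnability: Sakakibara, Jantke and Lange [9] show that the regular languages cannot be learnt with a fixed similarity measure, even from positive and negative data. Our account of [2, 3, 9] rests on their abstracts, as the full texts were not available to us. No result from the literature is assumed in the proofs below.

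### 2.2. Text patterns

Fix a finite alphabet $A$ containing two distinct letters $a$ and $b$, and variables $x_1,x_2,\dots$ Following Angluin [1], a *pattern* $p$ is a non-empty string of letters and variables. Its language $L(p)$ consists of the words obtained by replacing the variables by non-empty words, equal variables receiving equal words. The relation $y\in L(p)$ is decidable, since only replacements of length at most $|y|$ need to be tried.

A pattern is *proper* if it contains a variable. If $p$ is not proper, then $L(p)=\{p\}$. We write $\mathcal P$ for the set of all patterns and $\mathcal{PP}$ for the set of proper ones. The symmetric difference of sets is denoted by $\triangle$.

### 2.3. Inductive pattern inference

The forms of presentation go back to Gold [4]. A *case* is a pair $(u,d)$ of a word and a label $d\in\{0,1\}$. It is *positive* if $d=1$ and *negative* otherwise. It is *correct* for a language $L$ if it is positive exactly when $u\in L$.

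An *informant* for $L$ is an infinite sequence of correct cases in which every word occurs. A *text* for $L$ is an infinite sequence of correct positive cases in which every word of $L$ occurs. The order is arbitrary, and a word may occur only once. It makes no difference below whether the empty word is admitted.

The following fact is due to Lange and Zeugmann [8]. Recovering a pattern from its shortest words is a classical device (cf. [1, 7]). We include the proof for completeness.

**Lemma 1.** *There is an algorithm which, on any informant for a pattern language $L(p)$, stops after finitely many cases and outputs $p$, up to a renaming of variables.*

**Proof.** Wait until a positive word has appeared and all words of lengths $1,\dots,n$ have appeared, where $n$ is the least length of a positive word seen so far. The shortest words of $L(p)$ have length $|p|$. Hence the wait ends, and when it ends, $n=|p|$.

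Write the positive words of length $n$ as the rows of a table. They are exactly the results of replacing the variables of $p$ by single letters. A letter of $p$ gives a column containing only that letter. A variable gives a column containing both $a$ and $b$. Equal variables give equal columns, and distinct variables give distinct columns, since one may be replaced by $a$ and the other by $b$. So $p$ can be read off the table. □

## 3. Case-based representation of pattern languages

We first recall how a set of cases defines a language. Then we show that any positive case can be completed to a description of the target by adding one more case.

### 3.1. Semantics

A *case base* is a finite set of cases. A *similarity measure* is a total computable function $\sigma$ from pairs of words to $\{0,\frac1k,\frac2k,\dots,1\}$, for some fixed $k\ge1$. Symmetry is not required.

This is the class of measures defined in [6, Section 3.1.1]. The proofs of Theorems 10 and 11 in [6] also allow infinitely many values. Our measures meet the narrower definition, so the results hold under either convention.

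**Definition 1** (cf. [6])**.** Under the *competing semantics*, a case base $CB$ *accepts* a word $y$ if there is a case $(u,1)\in CB$ such that $\sigma(u,y)>0$ and

$$\sigma(u,y)>\sigma(v,y)\qquad\text{for all }(v,d)\in CB\text{ with }v\ne u .$$

The set of accepted words is denoted by $L_c(CB,\sigma)$. The *standard semantics* is defined in the same way, except that the displayed inequality is required only for the negative cases $(v,0)\in CB$.

### 3.2. Representability results

We attach a tag to every word in such a way that each proper pattern language offers every tag infinitely often.

**Lemma 2.** *Let $Q$ be a non-empty, effectively enumerable set of finite objects, called tags. There is a computable map $D\colon A^*\to Q$ such that, for every tag $F$ and every proper pattern $p$, infinitely many $u\in L(p)$ satisfy $D(u)=F$.*

**Proof.** Take an effective list $F_0,F_1,\dots$ of $Q$ in which each tag occurs infinitely often. Put $D(u)=F_m$, where $m$ is the greatest number of consecutive $a$'s in $u$.

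For $m\ge|p|$, replace every variable of $p$ by $ba^mb$. The resulting word contains the run $a^m$. Each of its maximal runs of $a$'s is either an inserted $a^m$ or made of letters of $p$, and so has length at most $m$. Its tag is therefore $F_m$, and distinct $m$ give distinct words. □

Now let the tags be the finite sets of patterns, fix $D$ as in Lemma 2, and define

$$
\sigma(u,y)=
\begin{cases}
1, & y=u,\\[2pt]
\tfrac12, & y\ne u\text{ and } y\in L(q)\text{ for an odd number of patterns } q\in D(u),\\[2pt]
0, & \text{otherwise.}
\end{cases}
$$

Since membership in pattern languages is decidable, $\sigma$ is a similarity measure.

Let $p$ be a pattern and $w\in L(p)$. We call a case $(u,d)$ a *partner of $w$ for $p$* if it is correct for $L(p)$, it is positive in case $p$ is proper, and

$$D(u)=D(w)\,\triangle\,\{p\}.$$

The last condition implies $u\ne w$.

*Under the competing semantics, every word of a pattern language can be completed in infinitely many ways to a base of two cases representing that language.*

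**Theorem 1.** *Let $p\in\mathcal P$ and $w\in L(p)$. Then $w$ has infinitely many partners for $p$, and each such partner $(u,d)$ satisfies*

$$L_c(\{(w,1),(u,d)\},\sigma)=L(p).$$

**Proof.** If $p$ is proper, Lemma 2 gives infinitely many partners inside $L(p)$. Otherwise any correct case with the right tag is a partner, and we apply Lemma 2 to the pattern $x_1$.

Each of $w$ and $u$ has similarity $1$ to itself and receives at most $\frac12$ from the other. So it is accepted exactly when its label is $1$, which is correct.

Let $y$ be any other word. The sets $D(w)$ and $D(u)$ differ in the single pattern $p$, so

$$\sigma(w,y)\ne\sigma(u,y)\iff y\in L(p).$$

If $y\notin L(p)$, the two cases tie and $y$ is rejected. If $y\in L(p)$, then $L(p)$ contains the two words $w$ and $y$, so $p$ is proper and both cases are positive. One of them has similarity $\frac12$ to $y$ and the other has similarity $0$. Hence $y$ is accepted. □

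## 4. Case-based learning of pattern languages

Since there are infinitely many partners, a learner can afford to miss any finite number of them. This is all that remains to be used.

### 4.1. Learning scenario

**Definition 2** (cf. [6, Definitions 5 and 6])**.** A set $\mathcal Q$ of patterns belongs to $\textit{C-CBL.INF}$ if there are a similarity measure $\sigma$ and an algorithm $S$ with the following property. For every $p\in\mathcal Q$, every informant $(s_0,d_0),(s_1,d_1),\dots$ for $L(p)$, and every $t\ge 0$, the algorithm computes a case base $CB_t$ from the first $t+1$ cases, and

1. $CB_{t-1}\subseteq CB_t\subseteq CB_{t-1}\cup\{(s_t,d_t)\}$ for all $t$, where $CB_{-1}=\emptyset$;
2. the sequence $(CB_t)$ is eventually constant, and its final value $CB$ satisfies $L_c(CB,\sigma)=L(p)$.

Replacing informants by texts gives $\textit{C-CBL.TXT}$. Using texts and the standard semantics gives $\textit{S-CBL.TXT}$.

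As in [6], the learner may inspect all the data seen so far. The restrictions concern what it puts into the case base.

### 4.2. Learnability results

The next statement contains Theorem 11 of [6].

*Under the competing semantics, all pattern languages can be learnt from positive and negative data by collecting two cases.*

**Theorem 2.** *$\mathcal P\in\textit{C-CBL.INF}$. Moreover, the measure can be chosen with values in $\{0,\frac12,1\}$ and with $\sigma(u,u)=1$ for all $u$, and the learner stores exactly two cases.*

**Proof.** Use the measure $\sigma$ of Section 3.2. The learner runs the algorithm of Lemma 1 on the informant and stores cases by two rules.

1. Store the first positive case $(w,1)$.
2. Once $w$ has been stored and the algorithm has output a pattern $p$, store the next case that is a partner of $w$ for $p$. After that, store nothing.

The rules are effective, because $D$ is computable and every presented case is correct. They only ever add the current case, so condition 1 of Definition 2 holds.

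The target is non-empty, so the first rule is applied. By Lemma 1, a pattern $p$ generating the target is output. Only finitely many cases have passed when both events have occurred. By Theorem 1, a partner is still to come, and once it is stored the case base represents $L(p)$. □

The number two cannot be lowered, by the argument of [6, Theorem 5]. Suppose that some measure represents every pattern language by at most one correct case. Then $\{(w,1)\}$ must represent $\{w\}$ for each non-empty word $w$. A base without positive cases represents the empty set. So $L(x_1)$ has no representation.

The main proof is now complete. We add that Lemma 2 also yields Theorems 9 and 10 of [6] by one argument. Like the proof of Theorem 9 there, which builds on [8], it uses intersections of pattern languages as growing hypotheses. Here each stored case accounts only for the words newly added to the hypothesis.

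*Proper pattern languages can be learnt from positive data with one learner and one two-valued measure that serve both semantics.*

**Theorem 3.** *$\mathcal{PP}\in\textit{S-CBL.TXT}$ and $\mathcal{PP}\in\textit{C-CBL.TXT}$, with the same learner and the same $\{0,1\}$-valued measure.*

**Proof.** For a finite non-empty set $V$ of patterns put $I(V)=\bigcap_{q\in V}L(q)$, and put $I(\emptyset)=\emptyset$. Apply Lemma 2 with pairs $(U,V)$ of finite sets of patterns as tags. If $u$ has tag $(U,V)$, let $\sigma'(u,y)=1$ for $y\in I(V)\setminus I(U)$, and $\sigma'(u,y)=0$ otherwise. This is a similarity measure.

Let $s_0,s_1,\dots$ be the words of a text for $L(p)$, where $p$ is proper, and let $n=|s_0|$. Let $V_t$ be the set of patterns of length at most $n$, with variables among $x_1,\dots,x_n$, that generate all of $s_0,\dots,s_t$. These sets are finite, computable from the data, and non-increasing, and they all contain a renaming of $p$. They therefore settle on a set $V_*$. Every member of $V_*$ generates all words of $L(p)$, so $I(V_*)=L(p)$.

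The learner maintains a set $U$, initially empty. If $U\ne V_t$ and $s_t$ has tag $(U,V_t)$, it stores $(s_t,1)$ and replaces $U$ by $V_t$. Once $V_t$ has settled, either $U=V_*$ already, or Lemma 2 provides a later word with tag $(U,V_*)$. Thus $U$ reaches $V_*$, and nothing is stored afterwards.

Let $U_0=\emptyset,U_1,\dots,U_r=V_*$ be the successive values of $U$. Then

$$\emptyset=I(U_0)\subseteq I(U_1)\subseteq\dots\subseteq I(U_r)=L(p).$$

The $j$th stored word has similarity $1$ exactly to the words of $I(U_j)\setminus I(U_{j-1})$. So each word of $L(p)$ receives similarity $1$ from exactly one stored case, and every other word receives only $0$. All stored cases are positive, so both semantics yield $L(p)$. □

## 5. Conclusions

The theorem of Jantke and Lange follows from one observation: under the competing semantics, two positive cases accept exactly the words on which their similarities differ. Parity lets the second case prescribe that set, whatever the first case was. Three questions lie beyond this argument.

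- Theorem 2 depends on ties between positive cases, which the standard semantics ignores. It therefore does not address the question in [6] whether all pattern languages can be learnt from informant under that semantics.
- The measure in Theorem 2 takes three values. Would two values suffice for all pattern languages?
- Like the measures in [6], ours are codings and do not express resemblance between words. Can the bound of two cases be kept with a symmetric measure?
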